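\documentclass[a4paper,12pt]{article}
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{step}{Step}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathcal J}
\newcommand{\V}{\mathcal V}
\newcommand{\lel}{\lesssim_{\ell}}

\begin{document}
\title{Detection boundaries for varying coefficients in tail index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In varying coefficient tail index regression, one wants to know whether some coefficient functions are zero or constant while $d$ others are free to vary. We determine how small a departure from such a hypothesis can be detected. Let the coefficients be $s$-smooth functions of $q$ variables, let $\rho$ be the second-order exponent of the tail, and put $D=4+2/\rho$ and $s_1=\min(s,1)$. The minimax $L^2$ separation rate is $n^{-r+o(1)}$, where $r=2s/(sD+q)$ for $q\le sD$ and $r=(s_1+ds)/(s_1D+dq)$ for $q>sD$. When $q>sD$ and $d\ge1$, our lower bound requires $s\le2$. For $d\ge1$ we also find the highest threshold that preserves this rate. The customary threshold does so if and only if $q\le4s$, and no polynomially growing threshold does so when $q\ge sD$. Our tests therefore compare extreme responses with their less extreme neighbors. The lower bounds hold for a known covariate distribution.
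\end{abstract}

\noindent{\it Extreme value theory, Minimax testing, Peaks over threshold, Tail index regression, Varying coefficient model}

\section{Introduction}

Large insurance claims, financial losses and other heavy-tailed quantities are commonly described by $P(Y>y)=y^{-1/\gamma}\mathcal L(y)$, where $\mathcal L$ is slowly varying. Inference on the extreme value index $\gamma>0$ usually keeps only the responses above a high threshold, as in Hill (1975). Without covariates, this loses nothing in rate. If $\mathcal L(y)$ converges at the speed $y^{-\rho/\gamma}$, the best possible rate is $n^{-\rho/(2\rho+1)}$, and the Hill estimator attains it (Hall 1982, Hall and Welsh 1984, Drees 2001).

Tail index regression lets $\gamma$ depend on covariates. Wang and Tsai (2009) took $\log\gamma^{-1}$ to be linear. Ma et al.\ (2019) and Momoki and Yoshida (2022) used the varying coefficient form of Hastie and Tibshirani (1993),
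\[
\log\gamma(x,t)^{-1}=\theta_0(t)+\theta_1(t)x_1+\cdots+\theta_p(t)x_p,\qquad t\in[0,1]^q .
\]
Momoki and Yoshida proposed maximum deviation tests of
\[
{\rm H}_{0\rm C}:\ \theta_j\text{ is constant}\qquad\text{and}\qquad{\rm H}_{0\rm Z}:\ \theta_j\equiv0,
\]
with the other coefficients unrestricted. They treated the bias of the Pareto approximation as zero, examined power by simulation, and left joint tests open. Related tests concern a trend in $\gamma$ (de Haan and Zhou 2021), homogeneity of $\gamma$ (Yang 2026), and parametric forms of $\gamma$ (Peng et al.\ 2026). The null hypotheses in these three papers leave only finitely many parameters of $\gamma$ unknown. In mean regression, optimal tests for smooth varying coefficients go back to Fan et al.\ (2001), with the rates of Ingster (1993). We know of no optimality result for ${\rm H}_{0\rm C}$ or ${\rm H}_{0\rm Z}$ in tail index regression.

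This study finds the detection boundary for these hypotheses and their combinations. Suppose that the coefficients have smoothness $s$ and that $d$ of them are unrestricted under the null hypothesis. The boundary is $n^{-r+o(1)}$, where
\begin{equation}\label{rate}
r=\begin{cases}\dfrac{2s}{sD+q},&q\le sD,\\[2ex]\dfrac{s_1+ds}{s_1D+dq},&q>sD,\end{cases}
\qquad D=4+\frac2\rho,\qquad s_1=\min(s,1).
\end{equation}
We prove the upper bound in all cases. We prove the lower bound except when $s>2$, $q>sD$ and $d\ge1$ hold together. For a test of one coefficient we have $d=p$. Thus the exponent is free of $p$, as the varying coefficient model intends, only up to $q=sD$.

Thresholding can prevent a test from reaching this boundary. For $d\ge1$, the exponent $r$ is attainable from the exceedances of a threshold with exceedance probability $n^{-a}$ if and only if
\begin{equation}\label{astar}
a\le a^*:=\frac{\{sD-\max(4s,q)\}_+}{sD+q}.
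\end{equation}
The reason is that nuisance coefficients are removed by comparing neighboring observations, and a high threshold discards the neighbors.

We borrow several ideas. Our way of combining threshold levels is the construction of Smolyak (1963), as used in multi-index Monte Carlo (Haji-Ali et al.\ 2016). Detecting a rough signal through excess variance is familiar from Gaussian models (Baraud 2002). Dobriban et al.\ (2026), Aronow and Lopatto (2026), and Hou and Li (2026) estimate variances and treatment effects from a close pair of points corrected by more distant ones. The last two papers also prove lower bounds under rough design densities, and our use of moment matching with a random rough weight follows Aronow and Lopatto. Our problem requires clusters of $d+1$ points, and the rough weight is the scale function of the tail. Changing $\gamma$ only beyond a high level is the device of Hall and Welsh (1984).

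Section~\ref{sec2} describes the model and the basic statistic, and Section~\ref{sec3} bounds its bias and variance. Section~\ref{sec4} constructs the tests and states their optimality and the effect of a threshold. The Appendix contains the proofs.

\section{Model and method}\label{sec2}

\subsection{Varying coefficient models in tail index regression}

Let $(Y_i,X_i,T_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X,T)\in(0,\infty)\times[-1,1]^p\times[0,1]^q$, and put $Z=(1,X^\top)^\top$. The model is
\[
P(Y>y\mid x,t)=y^{-1/\gamma(x,t)}\mathcal L(y;x,t),\qquad
\eta(x,t):=\log\gamma(x,t)^{-1}=(1,x^\top)\theta(t).
\]
Partition $\{0,\ldots,p\}$ into sets $\mathcal Z$, $\mathcal C$ and $\V$, with $\J=\mathcal Z\cup\mathcal C$ nonempty, and let $d=|\V|$. We test
\[
{\rm H}_0:\quad\theta_j\equiv0\ \ (j\in\mathcal Z),\qquad\theta_j\text{ is constant}\ \ (j\in\mathcal C).
\]
Raising $Y$ to a power shifts the intercept, so we take $0\notin\mathcal Z$. A set used as a subscript selects the corresponding coordinates. The distance from ${\rm H}_0$ is
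\[
\Delta(\theta)=\min\{\|\theta_\J-\kappa\|_{L^2([0,1]^q)}:\ \kappa\in\mathbb R^\J,\ \kappa_{\mathcal Z}=0\}.
\]

Let $\gamma_0>0$ be a lower bound for $\gamma$. For $0<a<1$, the thresholded data are
\[
\mathcal D_n(a)=\{(\max(Y_i,n^{a\gamma_0}),X_i,T_i):i=1,\ldots,n\}.
\]
Where the tail is lightest, the exceedance probability is of order $n^{-a}$. These data contain all the covariates. They also determine any procedure based on exceedances of higher, possibly covariate-dependent, thresholds. We let $\mathcal D_n(0)$ be the full sample. Throughout, $a\in[0,1)$ is fixed and $\ell=\log n$.

\subsection{Pilot estimator}

The first half of the sample provides a crude estimator of $\theta$. Let $\tau=(1-a)/8$ and $z_*=(1-4\tau)\gamma_0\ell$. Divide the covariate space by a grid into boxes with sides of order $n^{-\tau/(p+q)}$. Call a box $R$ \emph{populated} if it contains at least $n^{1-2\tau}$ observations. Let $N_R(z)$ count those with $\log Y>z$, and set $\tilde\alpha_R=\log\{N_R(z_*)/N_R(z_*+1)\}$. On each cell of the grid for $t$, define $\tilde\theta$ as a minimizer in $\vartheta$ of
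\[
\max_R|(1,x_R^\top)\vartheta-\log\tilde\alpha_R|.
\]
Here $R$ ranges over the populated boxes above that cell, and $x_R$ is the $x$-part of the center of $R$. If this is undefined, set $\tilde\theta=0$.

For an observation in the second half, let
\[
\tilde\eta_i=Z_i^\top\tilde\theta(T_i),\qquad\xi_i=e^{\tilde\eta_i}\log Y_i+\log w,\qquad w=n^{-a}/\ell .
\]
We \emph{retain} it if $\xi_i>0$ and $Y_i>n^{a\gamma_0}$.

\subsection{Joint thresholding of neighboring responses}

Consider $m$ retained observations, and let $\eta_i=\eta(X_i,T_i)$. We need to estimate polynomials in $\eta_1,\ldots,\eta_m$. Requiring every $\xi_i$ to exceed a level $S$ would reduce the bias by a factor $e^{-\rho S}$ and multiply the variance by $e^{mS}$. We bound the \emph{sum} of the levels instead. Up to logarithms, this gives the same bias with variance $e^S$.

Fix an integer $L$. For $j\ge0$ and $k\in\{0,1,2\}$, let $\sum_{l<L}c^{(k)}_{ijl}\zeta^l$ be the Taylor polynomial of degree $L-1$ at $\zeta=1$ of
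\begin{equation}\label{taylor}
\zeta\mapsto\zeta^{-j}\{\tilde\eta_i+\log(1-\log\zeta)\}^k .
\end{equation}
Put $W^{(k)}_{i,j}=\sum_{l<L}c^{(k)}_{ijl}e^{j+l}I(\xi_i>j+l)$ and $W^{(k)}_{i,-1}=0$. For a monomial of degree at most two, define
\begin{equation}\label{smolyak}
W[y_1^{k_1}\cdots y_m^{k_m}]=\sum_{\substack{j_1,\ldots,j_m\ge0\\ j_1+\cdots+j_m\le S}}\ \prod_{i=1}^m\bigl(W^{(k_i)}_{i,j_i}-W^{(k_i)}_{i,j_i-1}\bigr).
\end{equation}
Extend $W$ linearly to polynomials, and coordinatewise to vectors of polynomials.

\section{Asymptotic properties}\label{sec3}

\subsection{Conditions}

Fix $s,\rho,\gamma_0>0$ and $A>1$. Let $\mathcal P$ be the class of distributions in the model that satisfy the following.
\begin{itemize}
\item[(C.1)] $T$ has a density between $1/A$ and $A$. The smallest eigenvalue of $E[ZZ^\top\mid T]$ is at least $1/A$.
\item[(C.2)] The derivatives of each $\theta_j$ of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $A$. Those of the highest order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $A$. On the support of $(X,T)$, $\gamma\ge\gamma_0$.
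\item[(C.3)] There is a function $c_0$ with values in $[1/A,A]$ such that, on this support,
\[
|\mathcal L(y;x,t)-c_0(x,t)|\le Ay^{-\rho/\gamma(x,t)},\qquad y\ge1 .
\]
\end{itemize}
Condition (C.3) covers the Hall class $\mathcal L=c_0+c_1y^{-\beta}+o(y^{-\beta})$, with uniform bounds, when $\gamma\beta\ge\rho$. Unlike Momoki and Yoshida (2022), we assume no smoothness of $\mathcal L$ or of the covariate distribution.

We write $u\lesssim v$ for $u\le Cv$, and $u\lel v$ for $u\le C\ell^Cv$. The positive constants $c$ and $C$ may change from line to line. They depend on neither $n$ nor $P\in\mathcal P$. Inequalities are asserted for large $n$, and stochastic orders are uniform over $\mathcal P$.

\subsection{Bias and variance}

\begin{theorem}\label{thm1}
Assume (C.1)--(C.3). For some $c>0$, the event $\sup_t|\tilde\theta(t)-\theta(t)|\le n^{-c}$ has probability tending to one. Condition on the first half of the sample, on this event. There is a function $\varpi(x,t)\in[1/2,2]$ with the following property. Fix $m$ and $L\ge2/c$. For each $b\in[1/n,1]$, a nonrandom choice of $S$ gives a statistic $W=W_b$ such that
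\[
\Bigl|E_*W_b[G]-G(\eta_1,\ldots,\eta_m)\prod_{i=1}^m\varpi(X_i,T_i)\Bigr|\lesssim b,
\qquad E_*W_b[G]^2\lel1+wb^{-1/\rho}.
\]
Here $E_*$ conditions also on the covariates and on retention. The polynomial $G$ has degree at most two and bounded coefficients, which may depend on the covariates.
\end{theorem}

The power of $b$ in the variance does not depend on $m$. The weight $\prod_i\varpi(X_i,T_i)$ is unknown, but it is positive and is the same for every $G$. This suffices for testing.

\section{Testing for structure of the coefficient functions}\label{sec4}

\subsection{Testing method}

Let $a\le a^*$ and $\eps=n^{-r}\ell^{K_0}$, where $K_0$ is a large constant. Let $\mathbf m(u)\in\mathbb R^M$ list the monomials in $u\in\mathbb R^q$ of degree less than $s$, beginning with $1$. Put $\mathcal K=\{\kappa\in[-A,A]^\J:\kappa_{\mathcal Z}=0\}$. For a tuple of $m$ observations and $y\in\mathbb R^m$, write $y^\kappa=(y_i-Z_{i\J}^\top\kappa)_{i\le m}$. We divide $[0,1]^q$ into blocks $B=t_B+[0,H]^q$.

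\medskip\noindent\emph{The case $q\le sD$.} Take
\[
H=1/\lceil\eps^{-1/s}\rceil,\qquad m=(p+1)M,\qquad N=\lfloor nwH^q/\ell^2\rfloor .
\]
In each block, arrange the first $2Nm$ retained observations into $2N$ tuples. For a tuple, let $\Phi$ be the square matrix with rows $\mathbf m((T_i-t_B)/H)\otimes Z_i$, and set
\[
G_\kappa(y)=\det\Phi\cdot[\operatorname{adj}(\Phi)\,y^\kappa]_\J .
\]
The subscript keeps the $M|\J|$ coordinates that belong to $\J$. Let $U_B(\kappa)$ and $U'_B(\kappa)$ be the averages of $W_\eps[G_\kappa]$ over the first and the last $N$ tuples. Define
\[
\widehat T(\kappa)=H^q\sum_BU_B(\kappa)^\top U'_B(\kappa).
\]

\noindent\emph{The case $q>sD$.} Here $a=0$. Take
\[
H=1/\lfloor(n/\ell^3)^{1/q}\rfloor,\qquad m=dM+1,\qquad\delta=(\eps/H^s)^{1/s_1}.
\]
In each block, use the first $m$ retained observations. Let $\mathcal E_B$ be the event that $|T_i-T_1|_\infty\le\delta H$ for all $i\le d+1$. Let $\Lambda_B(y)$ be the determinant with rows $(\mathbf m((T_i-T_1)/H)\otimes Z_{i\V},\,y_i)$. Define
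\[
\widehat T(\kappa)=H^q\delta^{-dq}\sum_BI(\mathcal E_B)\,W_{\eps^2}[\Lambda_B(y^\kappa)^2].
\]

In both cases we reject ${\rm H}_0$ if $\min_{\kappa\in\mathcal K}\widehat T(\kappa)>\ell\eps^2$. We accept it if some block has too few observations.

\begin{theorem}\label{thm2}
Let $s>0$, $0\le d\le p$ and $0\le a\le a^*$, and let $K_0$ be large enough. The test uses only $\mathcal D_n(a)$. Uniformly over $\mathcal P$, its rejection probability tends to zero under ${\rm H}_0$ and to one when $\Delta(\theta)\ge n^{-r}(\log n)^{K_0+1}$.
\end{theorem}

The test needs the constants in (C.1)--(C.3), but no estimate of the second-order terms. Its critical value is chosen to establish the rate and is not calibrated to a finite-sample level.

\subsection{Optimality}

The minimax risk of testing is
\[
R_n(\eps,a)=\inf_\varphi\Bigl\{\sup_{P\in\mathcal P:\,\Delta=0}E_P\varphi+\sup_{P\in\mathcal P:\,\Delta\ge\eps}E_P(1-\varphi)\Bigr\},
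\]
where $\varphi$ ranges over tests based on $\mathcal D_n(a)$. A coin toss has risk one. In the next two theorems, $A$ exceeds a constant that depends on $p$ and $\gamma_0$.

\begin{theorem}\label{thm3}
Suppose that $s\le2$, or $q\le sD$, or $d=0$. Then $R_n(n^{-r'},0)\to1$ for every $r'>r$.
\end{theorem}

Theorems~\ref{thm2} and \ref{thm3} identify the exponent \eqref{rate}. The simulation model of Momoki and Yoshida (2022) has $\rho=1$. With $s=2$, the exponent is then $4/13$ for $q=1$ and $2/7$ for $q=2$, whatever the value of $p$. For $q>sD$, the exponent decreases strictly with $d$, from $1/D$ at $d=0$ toward $s/q$. In that regime, testing one coefficient is polynomially harder than testing all of them.

\subsection{The effect of a threshold}

\begin{theorem}\label{thm4}
Let $d\ge1$, and suppose that $s\le2$ or $q\le sD$. If $a>a^*$, there is $r'<r$ such that $R_n(n^{-r'},a)\to1$. Hence the exponent $r$ is attainable from $\mathcal D_n(a)$ if and only if $a\le a^*$.
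\end{theorem}

The customary threshold equates the Pareto bias $n^{-a\rho}$ with the target accuracy $n^{-r}$, which gives $a=r/\rho$. For $q\le sD$, formula \eqref{astar} reads
\[
a^*=\min\{r/\rho,\ 1-rq/s\},
\]
and the first term is the minimum exactly when $q\le4s$. For larger $q$, an optimal test must use responses at levels where the Pareto bias is polynomially larger than the signal. For $q\ge sD$, every threshold that grows like a power of $n$ worsens the exponent.

Theorems~\ref{thm3} and \ref{thm4} hold for a single known design, with $T$ uniform and $X$ independent of $T$. The dependence on $d$ and the term $1-rq/s$ are caused by the unknown function $c_0$. Smoothness assumptions on $\mathcal L$ may therefore lead to other rates. We do not know whether Theorem~\ref{thm2} is sharp when $s>2$, $q>sD$ and $d\ge1$.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
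\setcounter{equation}{0}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Write $\alpha=1/\gamma$. By (C.2), it is bounded above and away from zero.

\begin{step}
We first treat the pilot. By (C.3), $P(\log Y>z_*+1\mid x,t)\gtrsim n^{4\tau-1}$. Thus both counts in a box of probability at least $n^{-2\tau}$ have means $\gtrsim n^{2\tau}$. By Chernoff's inequality, the following hold with probability tending to one. Every box of probability at least $4n^{-2\tau}$ is populated. Every populated box has probability at least $n^{-2\tau}$, and its two counts are within a factor $1+O(n^{-\tau/2})$ of their means.

The ratio of the conditional survival probabilities at $z_*+1$ and $z_*$ is $e^{-\alpha(x,t)}\{1+O(n^{-c})\}$, and $\eta$ varies by $O(n^{-c})$ on a box. Hence $\log\tilde\alpha_R=\eta+O(n^{-c})$ on every populated box $R$.

Fix a cell $\mathcal T$ and $t\in\mathcal T$, and put $u=\tilde\theta(t)-\theta(t)$. The criterion at $\vartheta=\theta(t)$ is $O(n^{-c})$. Therefore $|Z^\top u|\lesssim n^{-c}(1+|u|)$ on the populated boxes above $\mathcal T$. The other boxes have conditional probability $O(n^{-\tau})$ given $T\in\mathcal T$. By (C.1),
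\[
|u|^2/A\le E[(Z^\top u)^2\mid T\in\mathcal T]\lesssim n^{-2c}+o(1)|u|^2 .
\]
The first assertion follows after decreasing $c$.
\end{step}

\begin{step}
We next treat one response. On the pilot event, $\xi>0$ implies $Y>n^{a\gamma_0}$. Let $\zeta=\exp(1-e^{\eta-\tilde\eta})=1+O(n^{-c})$. For $0\le u\lesssim\ell$, condition (C.3) gives
\[
e^uP(e^{\tilde\eta}\log Y>u\mid x,t)=c_0\zeta^u+O(e^{-\rho u}).
\]
Taking $u=\log(1/w)$ and $u=\log(1/w)+j$, we obtain
\begin{equation}\label{retain}
P(\xi>0\mid x,t)\asymp w,\qquad e^jP(\xi>j\mid x,t,\xi>0)=\varpi\zeta^j+O(w^\rho e^{-\rho j})
\end{equation}
for $0\le j\lesssim\ell$, where $\varpi=wc_0\zeta^{\log(1/w)}/P(\xi>0\mid x,t)=1+o(1)$.

Between $1$ and $\zeta$, the derivatives of \eqref{taylor} up to order $L$ are $O(\ell^L)$. Also $\tilde\eta+\log(1-\log\zeta)=\eta$ and $|\zeta-1|^L\lesssim n^{-2}$. It follows that
\begin{equation}\label{one}
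|E_*W^{(k)}_{i,j}-\varpi_i\eta_i^k|\lel w^\rho e^{-\rho j}+n^{-2},\qquad E_*(W^{(k)}_{i,j})^2\lel e^j .
\end{equation}
\end{step}

\begin{step}
It suffices to consider a monomial. Let $S\lesssim\ell$. The factors in \eqref{smolyak} are independent under $E_*$. By \eqref{one}, a factor with $j_i=0$ has mean $\lel1$ in absolute value, and a factor with $j_i\ge1$ has mean $\lel w^\rho e^{-\rho j_i}+n^{-2}$. Summing over all of $\{0,\ldots,S\}^m$ would give $\prod_iW^{(k_i)}_{i,S}$. There are $O(\ell^m)$ omitted terms, and each has $\sum_ij_i>S$. Thus the bias is $\lel w^\rho e^{-\rho S}+n^{-2}$. Each included term has second moment $\lel e^S$, so the sum does too.

Take the least integer $S\ge0$ with $\ell^Cw^\rho e^{-\rho S}\le b$, where $C$ is large. Then $S\lesssim\ell$ and $e^S\lel1+wb^{-1/\rho}$.\qedhere
\end{step}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The powers of $\ell$ hidden in $\lel$ below do not depend on $K_0$.

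\begin{step}
If $q\le sD$, then $a\le1-rq/s$, so $N\ge1$ for large $K_0$. By \eqref{retain}, a block is expected to contain $\gtrsim N\ell^2$ retained observations in the first case, and $\gtrsim\ell^2$ in the second. With probability tending to one, all blocks therefore have enough observations.

Condition on the pilot, on the retained indices, and on their blocks. The retained observations are then independent, and identically distributed within each block. By \eqref{retain}, their covariates satisfy (C.1) on the rescaled block, with a larger constant.

If $u_1,\ldots,u_k\in\mathbb R^k$ are independent and $Eu_iu_i^\top\succeq cI_k$, then
\begin{equation}\label{det}
E\det(u_1,\ldots,u_k)^2\ge c^k .
\end{equation}
Indeed, the squared determinant is the product of the squared distances from $u_i$ to the span of its predecessors, and each has conditional mean at least $c$.

Write $g=\theta_\J-\kappa$, and let $\|g\|_B^2$ be the average of $|g|^2$ over $B$. Expand $g$ at any point of $B$, in the variable scaled by $H$. All norms on polynomials of bounded degree are equivalent, so the vector $\vartheta$ of Taylor coefficients satisfies
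\begin{equation}\label{equiv}
c\|g\|_B-CH^s\le|\vartheta|\le C(\|g\|_B+H^s).
\end{equation}
\end{step}

\begin{step}
Let $q\le sD$. Taylor's theorem at $t_B$ gives $G_\kappa(\eta)=(\det\Phi)^2\vartheta+O(\eps)$. By Theorem~\ref{thm1},
\[
\mu_B(\kappa):=EU_B(\kappa)=E\Bigl[(\det\Phi)^2\prod_i\varpi_i\Bigr]\vartheta+O(\eps).
\]
The expectation on the right is of order one by \eqref{det}. Use the inner product $\langle u,u'\rangle=H^q\sum_Bu_B^\top u'_B$. Then \eqref{equiv} yields
\begin{equation}\label{signal}
c\|g\|_{L^2}-C\eps\le\|\mu(\kappa)\|\le C(\|g\|_{L^2}+\eps).
\end{equation}

The noise $U_B(\kappa)-\mu_B(\kappa)$ is affine in $\kappa$. Since $a\le r/\rho$, the variances of its coefficients are at most some
\[
v_n\lel(1+w\eps^{-1/\rho})/N\lel n^{r/\rho-1}H^{-q}.
\]
Because $r\{2+1/\rho+q/(2s)\}=1$, we have $H^{q/2}v_n=o(\eps^2)$ for large $K_0$. By independence, each coefficient of the quadratic polynomial $\langle U-\mu,U'-\mu\rangle$ has second moment $O(H^qv_n^2)=o(\eps^4)$.

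The vectors $\mu(\kappa)$ span a space of dimension at most $p+2$. The projection of each coefficient of $U-\mu$ or $U'-\mu$ on this space has second moment $O(H^qv_n)=o(\eps^2)$. Hence, uniformly over $\mathcal K$,
\[
\widehat T(\kappa)=\|\mu(\kappa)\|^2+o_P(\eps)\|\mu(\kappa)\|+o_P(\eps^2).
\]
By \eqref{signal}, the minimum is $O_P(\eps^2)$ under ${\rm H}_0$. If $\Delta\ge\ell\eps$, it exceeds $c\ell^2\eps^2$ with probability tending to one.
\end{step}

\begin{step}
Let $q>sD$. Then $r>s/q$, so $\delta\to0$. On $\mathcal E_B$, write $\Lambda_B(y)=\sum_ia_iy_i$. All cofactors $a_i$ are bounded. Apart from the last column, each of the first $d+1$ rows is within $O(\delta)$ of $(Z_{i\V},0,\ldots,0)$. These $d+1$ vectors are linearly dependent. Thus $a_i=O(\delta)$ for $i>d+1$. Such indices exist only if $s>1$.

The functional $\Lambda_B$ annihilates $Z_{i\V}^\top$ times the Taylor polynomial of $\theta_\V$ at $T_1$. The Taylor remainder is $O((\delta H)^s)$ for $i\le d+1$ and $O(H^s)$ otherwise. So $\theta_\V$ contributes $O(H^s\delta^{s_1})=O(\eps)$.

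By \eqref{equiv}, $|g|\lesssim\|g\|_B+H^s$ on $B$, and $g(T_i)=g(T_1)+O(\delta\|g\|_B+\eps)$ for $i\le d+1$. Replacing these $T_i$ by $T_1$ makes the determinant block triangular, up to the order of the columns. Therefore
\[
\Lambda_B(\eta^\kappa)=\pm\Lambda'\Lambda''+O(\delta\|g\|_B+\eps).
\]
Here $\Lambda'$ is the determinant with rows $(Z_{i\V},Z_{i\J}^\top g(T_1))$, $i\le d+1$. The determinant $\Lambda''$ has rows $\mathbf m^-((T_i-T_1)/H)\otimes Z_{i\V}$, $i>d+1$, where $\mathbf m^-$ omits the constant monomial. An empty determinant equals one.

By (C.1) and \eqref{det},
\[
E[\Lambda'^2\mid T_1,\ldots,T_{d+1}]\asymp|g(T_1)|^2,\qquad E[\Lambda''^2\mid T_1]\asymp1 .
\]
Given $T_1$, the variable $\Lambda''$ is independent of $(\Lambda',\mathcal E_B)$, and $\mathcal E_B$ has probability of order $\delta^{dq}$. Theorem~\ref{thm1} now gives
\[
c\|g\|_{L^2}^2-C\eps^2\le E\widehat T(\kappa)\le C(\|g\|_{L^2}^2+\eps^2).
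\]
Each coefficient of the quadratic polynomial $\widehat T$ has variance
\[
\lel H^q\delta^{-dq}\eps^{-2/\rho}\lel\eps^4\,n^{-1-ds/s_1}\eps^{-D-dq/s_1}.
\]
By \eqref{rate}, this variance is $o(\eps^4)$ for large $K_0$. Thus $\sup_{\mathcal K}|\widehat T-E\widehat T|=o_P(\eps^2)$, and we conclude as before.\qedhere
\end{step}
\end{proof}

The lower bounds use a lemma which shows that a random weight lets null coefficients imitate a signal on most small configurations. Let $\Omega=[0,1]^q\times\{0,\ldots,d\}$. We call the second coordinate of $\omega=(t,v)$ its \emph{arm}. Let $\mathcal B$ be the space of $C^2$ maps $Q=(Q_0,\ldots,Q_d)$ on $[0,1]^q$ with $\sum_vQ_v=0$, and write $Q(t,v)=Q_v(t)$.

\begin{lemma}\label{lem1}
Fix $d\ge1$ and integers $K,L$. Let $\delta=4^{-J}$ for an integer $J\ge0$. There exist
\begin{itemize}
\item a smooth function $0\le b\le1$ supported in $[1/4,3/4]^q$, with $\int b^2\gtrsim1$ and $\|b\|_{C^2}\lesssim1/\delta$;
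\item symmetric functions $\chi_k:\Omega^k\to\{0,1\}$, $0\le k\le K$, which equal one whenever an arm is absent, and satisfy $P(\chi_k=0)\lesssim(J+1)^d\delta^{dq}$ for independent uniform points;
\item discrete signed measures $\mu$ on pairs $(f,Q)$ and $\mu_0$ on functions $f$, of total variation $\lesssim(J+1)^C$, where $f:\Omega\to[1/2,3/2]$ is measurable, $Q\in\mathcal B$ is supported in $[1/8,7/8]^q$, and $\|Q\|_{C^2}\lesssim1/\delta$;
\end{itemize}
such that, with $b(t,v)=b(t)I(v=0)$,
\begin{align}
\int\Pi(Q(\omega_1),\ldots,Q(\omega_k))\prod_{i=1}^kf(\omega_i)\,d\mu&=\chi_k(\omega)\,\Pi(b(\omega_1),\ldots,b(\omega_k)),\label{match}\\
\int\prod_{i=1}^kf(\omega_i)\,d\mu_0&=1-\chi_k(\omega)\label{match0}
\end{align}
for all $k\le K$, all $\omega\in\Omega^k$, and all polynomials $\Pi$ of degree at most $L$. If $\delta=1$, any fixed $C^j$ norm may replace the $C^2$ norm.
\end{lemma}

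\begin{proof}
Distances are in the maximum norm unless marked otherwise.

\begin{step}
We first interpolate on a fixed configuration. Divide $[1/4,3/4]^q$ into cells $R$ of side $\sqrt\delta/2$. Let $b=\sum_Rb_R$, where $b_R$ is a fixed smooth bump rescaled into the interior of $R$. Then $b$ has the stated properties.

For dyadic $u\in[\delta,1]$, write $t\sim_ut'$ if $|\lfloor t/u\rfloor-\lfloor t'/u\rfloor|\le1$. This relation holds if $|t-t'|\le u$, fails if $|t-t'|\ge2u$, and implies $t\sim_{2u}t'$.

Call a cell \emph{resolved} if it contains points $(t_i,v)$ and $(t_j,v')$, $v\ne v'$, such that for some dyadic $u\in[\sqrt\delta,1]$,
\[
t_i\not\sim_{\delta/u}t_j,\qquad t_l\not\sim_ut_i\ \text{ for every }l\notin\{i,j\}\text{ in arm }v\text{ or }v'.
\]
Let $\chi_k=1$ if every cell misses an arm or is resolved, and $\chi_k=0$ otherwise.

Suppose that $\chi_k=1$, and let $\mathbf e_0,\ldots,\mathbf e_d$ be the coordinate vectors. For an empty cell put $Q^R=0$. For a nonempty cell that misses arm $v$, put $Q^R=b_R(\mathbf e_0-\mathbf e_v)$. For any other cell, choose $i,j,u$ as above and put
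\begin{gather*}
Q^R=b_R(\mathbf e_0-\mathbf e_v)+b(t_i)\phi_{iju}(\mathbf e_v-\mathbf e_{v'}),\\
\phi_{iju}(t)=\phi\Bigl(\frac{t-t_i}u\Bigr)\Bigl\{1+\frac{(t-t_i)^\top(t_i-t_j)}{|t_i-t_j|_2^2}\Bigr\}.
\end{gather*}
Here $\phi$ is smooth, supported in $(-1,1)^q$, and $\phi(0)=1$. The function $\phi_{iju}$ equals one at $t_i$ and vanishes at all other points of arms $v$ and $v'$. Moreover, $t_i$ is the only point of arm $v$ in $R$.

In every case, $Q^R(t_l,v_l)=b_R(t_l)I(v_l=0)$ for all $l$. Thus $Q^\omega=\sum_RQ^R\in\mathcal B$ satisfies
\begin{equation}\label{interp}
Q^\omega(\omega_l)=b(\omega_l),\qquad l=1,\ldots,k.
\end{equation}
Put $Q^\omega=0$ when $\chi_k=0$.
\end{step}

\begin{step}
We bound $P(\chi_k=0)$. Take an unresolved cell that contains a point $t^v$ of each arm $v$. Let $r_v$ be the distance from $t^v$ to the other points of its arm, capped at one. Let $v_*$ maximize $r_v$. We claim that
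\begin{equation}\label{bad}
|t^v-t^{v_*}|\,r_v\le16\delta\qquad\text{for all }v\ne v_* .
\end{equation}
This is immediate if $r_v\le16\sqrt\delta$. Otherwise take a dyadic $u\in(r_v/8,r_v/4]$. All other points of arms $v$ and $v_*$ are at distance at least $2u$ from $t^{v_*}$. The cell is unresolved, so $|t^v-t^{v_*}|<2\delta/u$. This proves \eqref{bad}.

Fix the arms of all points, the indices of the points $t^v$, the arm $v_*$, and the position $t^{v_*}$. The $d$ events in \eqref{bad} involve disjoint sets of points, so they are independent. Each has probability
\[
\lesssim E\min\{1,(\delta/|t^v-t^{v_*}|)^q\}\lesssim(J+1)\delta^q .
\]
A union bound over the indices and $v_*$ gives the stated estimate.
\end{step}

\begin{step}
For a map $F$ from $\Omega^k$ to a Banach space, let $\|F\|_*$ be the infimum of $\sum_h\|F_h\|$ over the representations
\[
F(\omega)=\sum_{h=1}^\infty F_h\prod_{i=1}^k\varphi_{hi}(\omega_i),\qquad|\varphi_{hi}|\le1,
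\]
with real measurable $\varphi_{hi}$. This norm is submultiplicative under multiplication by scalar maps. We show that
\begin{equation}\label{proj}
\|\chi_k\|_*+\delta\|\omega\mapsto Q^\omega\|_*\lesssim(J+1)^{k^2}.
\end{equation}

Attach independent random signs to a finite set of labels. The indicator that two points carry the same label is the expected product of their signs, so its norm is at most one. This applies to the indicator of sharing a cell. Summing over shifts also gives $\|I(t_i\sim_ut_j)\|_*\le3^q$.

Let the \emph{type} of $\omega$ record the arms, which points lie in cells, which pairs share a cell, and the least $u$ with $t_i\sim_ut_j$ for each pair. There are $O((J+1)^{k^2})$ types, and the indicator of each has bounded norm. The value of $\chi_k$ depends only on the type, and we make the choices in $Q^\omega$ depend only on the type. It remains to bound the ingredients of $Q^R$.

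Let $R(i)$ be the cell of $t_i$. With independent signs $\sigma_R$, we have $b_{R(i)}=E[\sigma_{R(i)}\sum_R\sigma_Rb_R]$. The supports are disjoint, so this $C^2$-valued map has norm $O(1/\delta)$.

Let $F$ be a fixed smooth function supported in $(-2,2)^q$, and let $u\le1$. The Fourier coefficients $\hat F_u(h)$ of $F(\cdot/u)$ on $[-4,4]^q$ satisfy $\sum_h|\hat F_u(h)|(1+|h|)^j\lesssim u^{-j}$. Hence $F((t_i-t_j)/u)$ has bounded norm, and the $C^2$-valued map $F((\cdot-t_i)/u)$ has norm $O(u^{-2})$. In particular, $\phi((\cdot-t_i)/u)(\cdot-t_i)$ has norm $O(u^{-1})$.

On $\delta/u\le|x|\le1$, a dyadic partition of unity writes $x/|x|_2^2$ as $\sum_{u'}F(x/u')/u'$, where $u'\in[\delta/u,1]$ is dyadic and $F$ is a fixed vector of such functions. At $x=t_i-t_j$, this sum has norm $O(u/\delta)$. So, where it is used, $\phi_{iju}$ agrees with a map of norm $O(u^{-2}+1/\delta)=O(1/\delta)$. This proves \eqref{proj}.
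\end{step}

\begin{step}
Fix $k\le K$ and $l\le L$. By \eqref{proj}, $\chi_k(\omega)(Q^\omega)^{\otimes l}$ is a combination of terms
\[
\varphi_1(\omega_1)\cdots\varphi_k(\omega_k)\,Q^1\otimes\cdots\otimes Q^l,\qquad|\varphi_i|\le1,\quad Q^j\in\mathcal B,\quad\|Q^j\|_{C^2}\le1/\delta,
\]
with total absolute weight $\lesssim(J+1)^C$. For one term, let $f=x_0+\sum_ix_i\varphi_i$ and $Q=\sum_jy_jQ^j$. For $k'\le K$ and $l'\le L$, the tensor $f^{\otimes k'}\otimes Q^{\otimes l'}$ is a polynomial in $(x,y)$. Its coefficient of $x_1\cdots x_ky_1\cdots y_l$ vanishes unless $(k',l')=(k,l)$. In that case it is $k!\,l!$ times the term, symmetrized in the $\varphi_i$ and in the $Q^j$.

On polynomials of bounded degree, this coefficient is a fixed linear combination of values at finitely many points with $|x_0-1|+\sum_{i\ge1}|x_i|\le1/2$ and $\sum_j|y_j|\le1$. This combination is a signed measure on $(f,Q)$. Divide it by $k!\,l!$, multiply by the weight of the term, and sum over all terms and all $(k,l)$. For the resulting measure $\mu$, the integral of $f^{\otimes k}\otimes Q^{\otimes l}$ is the average of $\chi_k(\omega)(Q^\omega)^{\otimes l}$ over permutations of $\omega$. By \eqref{interp}, this proves \eqref{match} for monomials, and hence for all $\Pi$.

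The same construction with $l=0$ and $1-\chi_k$ gives $\mu_0$. Finally, multiply each $Q$ by a fixed smooth cutoff that equals one on $[1/4,3/4]^q$ and is supported in $[1/8,7/8]^q$. The cutoff leaves $b$ unchanged, so \eqref{match} is preserved. If $\delta=1$, no cell is resolved and only the bump $b$ occurs. This gives the last assertion.\qedhere
\end{step}
\end{proof}

\begin{lemma}\label{lem2}
Let $\eps$ be a negative power of $n$, let $1/H$ be a positive integer, and put $\bar n=n^{1-a}H^q$. Then $R_n(\eps\ell^{-C},a)\to1$ for some $C$, provided that one of the following holds for some $c>0$.
\begin{itemize}
\item[(i)] $\eps\le n^{-c}H^s$ and $n\eps^D+n^2H^q\eps^4\min(n^{-a},\eps^{1/\rho})^2\le n^{-c}$.
\item[(ii)] $d\ge1$, and for some $\delta=4^{-J}\le1$, with $\delta=1$ if $s>2$,
\[
\eps\le n^{-c}\delta H^s,\qquad\bar n\le n^{-c},\qquad\Xi:=n\bar n^d\delta^{dq}\eps^D(1+nH^q)\le n^{-c}.
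\]
\end{itemize}
\end{lemma}

\begin{proof}
We construct null and alternative priors whose mixtures are close in total variation.

\begin{step}
We choose the design. Take $j_*\in\J$, with $j_*=0$ if $0\in\J$. Then $\mathcal I=\V\cup\{j_*\}$ contains $0$. Draw an arm $v$ uniformly from $\{0,\ldots,d\}$ and set
\[
Z_{\mathcal I}=(1,u_v,\ldots,u_v^d),\qquad u_v=(v+1)/(d+1).
\]
Let the other coordinates of $X$ be independent signs, and let $T$ be uniform and independent of $X$. Condition (C.1) holds for large $A$.

Put $\theta_j=0$ for $j\notin\mathcal I$, and let $\alpha_0=e^{-1/\ell}/\gamma_0$. All minors of the Vandermonde matrix $(u_v^j)$ are nonzero. We can therefore prescribe $1/\gamma=\alpha_0e^{\beta'_v(t)}$ in arm $v$, and then
\[
\theta_{j_*}=I(j_*=0)\log\alpha_0+\sum_v\lambda_v\beta'_v,\qquad\lambda_v\ne0\text{ for all }v .
\]
Thus ${\rm H}_0$ holds if $\sum_v\lambda_v\beta'_v\equiv0$. Below, the H\"older norms of order $s$ of the $\beta'_v$ are $O(n^{-c})$, by the first inequality in (i) or (ii). Hence (C.2) holds.
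\end{step}

\begin{step}
We choose the response laws. In this proof, put
\[
z_0=\alpha_0a\gamma_0\ell,\qquad w=e^{-z_0}\asymp n^{-a},\qquad z_1=\rho^{-1}\log\{1/(\eps\ell^2)\}.
\]
Let $g_\beta(z)=e^\beta\exp\{-(e^\beta-1)z\}$, $z>0$, be the density of ${\rm Exp}(e^\beta)$ relative to ${\rm Exp}(1)$. For $|\beta|\le\eps$ and $|\beta'|\lesssim n^{-c}$, define
\begin{align*}
\psi_1(\beta,z)&=\tfrac12\{g_\beta(z)-g_{-\beta}(z)\}I(z_0+z>z_1)-e_1I(z\le1),\\
\psi_2(\beta,z)&=\tfrac12\{g_\beta(z)+g_{-\beta}(z)-2\}I(z_0+z>2z_1)-e_2I(z\le1),\\
h(\beta,\beta';z)&=1+\psi_1(\beta,z)+\psi_2(\beta,z)+g_{\beta'}(z)-g_\beta(z).
\end{align*}
The number $e_j=e_j(\beta)$ centers $\psi_j$ under ${\rm Exp}(1)$. It is $O(\eps^j)$, and it vanishes if $jz_1\le z_0$. The function $\psi_1$ is odd in $\beta$, and $\psi_2$ is even. For small $\beta$,
\begin{equation}\label{deriv}
|\partial_\beta^jg_\beta(z)|\lesssim(1+z)^je^{2|\beta|z}.
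\end{equation}
Consequently, in $L^2({\rm Exp}(1))$,
\begin{equation}\label{norms}
w\|\psi_1\|^2\lel\eps^2\min(w,\eps^{1/\rho}),\qquad w\|\psi_2\|^2\lel\eps^4\min(w,\eps^{2/\rho}).
\end{equation}
Also,
\begin{align*}
|h-g_{\beta'}|&\lesssim\eps\ell\,I(z_0+z\le z_1+1)+\eps^2\ell^2I(z_0+z\le2z_1+1)\\
&\lesssim\ell^{-1}e^{-\rho(z_0+z)}I(z_0+z\le2z_1+1).
\end{align*}
On this range $g_{\beta'}=1+o(1)$, so $h$ is a positive density relative to ${\rm Exp}(1)$.

For $f\in[1/2,3/2]$, let the law with parameters $(f,\beta,\beta')$ be given by
\[
P(\alpha_0\log Y>z_0+z)=\frac{wf}2\times\begin{cases}\int_z^\infty h(\beta,\beta';x)e^{-x}dx,&z\ge0,\\ \exp(-e^{\beta'}z),&-z_0\le z<0,\end{cases}
\]
with the remaining mass uniform on $(0,1)$. It has $1/\gamma=\alpha_0e^{\beta'}$ and $c_0=(f/2)\exp\{(e^{\beta'}-1)z_0\}\in[1/5,4/5]$. Integrating the bound on $h-g_{\beta'}$ gives $|\mathcal L-c_0|\lesssim\ell^{-1}y^{-\rho/\gamma}$. Hence (C.3) holds.

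The data $\mathcal D_n(a)$ can be simulated from the following experiment, which we use from now on. Each observation reveals its covariates and is independently declared \emph{active} with probability $w$. An active observation also reveals $\xi\in\{\partial\}\cup(0,\infty)$, where $\partial$ means no exceedance. Relative to the equal mixture of the point mass at $\partial$ and ${\rm Exp}(1)$, the density of $\xi$ is $2-f$ at $\partial$ and $fh$ elsewhere.
\end{step}

\begin{step}
Assume (i). Under the null take $(f,\beta,\beta')=(1,0,0)$ everywhere. For the alternative, change arm $0$ in block $B$ to $\beta=\beta'=\sigma_B\eps b((t-t_B)/H)$. Here $0\le b\le1$ is a fixed smooth bump in $[1/4,3/4]^q$, and the $\sigma_B$ are independent signs. A function that vanishes on half of the cube is at distance at least $2^{-1/2}$ times its $L^2$ norm from the constants. Thus $\Delta\gtrsim\eps$.

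The likelihood ratio of one observation is $1+\sum_B(\sigma_B\Psi_{1B}+\Psi_{2B})$. The function $\Psi_{jB}$ is centered, is supported on block $B$, and satisfies $\|\Psi_{jB}\|^2\le H^qw\sup_\beta\|\psi_j\|^2$. With an independent copy $\sigma'$ of the signs, the second moment of the mixture likelihood ratio is at most
\[
E\exp\Bigl[n\sum_B\bigl\{\sigma_B\sigma'_B\|\Psi_{1B}\|^2+(\sigma_B+\sigma'_B)\langle\Psi_{1B},\Psi_{2B}\rangle+\|\Psi_{2B}\|^2\bigr\}\Bigr].
\]
By Hoeffding's lemma and \eqref{norms}, its logarithm is $\lel n^2H^q\eps^4\min(w,\eps^{1/\rho})^2+n\eps^D$. It tends to zero, which proves the claim under (i).
\end{step}

\begin{step}
Assume (ii). Rescale each block to the unit cube, so that its parameters are functions on $\Omega$. Apply Lemma~\ref{lem1}, noting that $J\lesssim\ell$. For $\sigma=\pm1$, let $\mu^\sigma$ be the image of $\mu$ under
\[
(f,Q)\mapsto\bigl(f,\ \sigma\eps b,\ (\sigma\eps\lambda_0Q_v/\lambda_v)_v\bigr).
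\]
Regard $\mu_0$ as a measure on triples $(f,0,0)$. The signed measure $\nu=(\mu^1+\mu^{-1})/2+\mu_0$ is carried by triples with $\sum_v\lambda_v\beta'_v\equiv0$. It has mass one, by the case $k=0$ of Lemma~\ref{lem1}. Let $\nu_1$ be uniform on the two \emph{signal} triples $(1,\sigma\eps b,\sigma\eps b)$, and let $\nu_*$ be the point mass at $(1,0,0)$.

Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition, and let $\Gamma$ be the mass of $\nu^+$. Then $1\le\Gamma\lel1$. Independently in each block, use the probability measures
\[
\pi_0=\frac{\nu_*}2+\frac{\nu^+}{2\Gamma},\qquad\pi_1=\frac{\nu_*}2+\frac{\nu^-+\nu_1}{2\Gamma}.
\]
Under $\pi_0$, the null hypothesis holds. The number of blocks is at least $n^{1-a}$. Under $\pi_1$, with probability tending to one, a fraction at least $1/(4\Gamma)$ of them carry a signal. Then $\Delta\gtrsim\eps/\sqrt\Gamma\ge\eps\ell^{-C}$.
\end{step}

\begin{step}
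Condition on the covariates and the activity marks, whose law is the same under both priors. The blocks are then independent. Consider a block with $k\le K$ active points $\omega_1,\ldots,\omega_k$, and let $\mathcal S=\{i:\xi_i\ne\partial\}$. Expanding the factors $2-f$, we write its likelihood as
\[
\sum_{\mathcal S\subset\mathcal A\subset\{1,\ldots,k\}}c_{\mathcal A}\prod_{i\in\mathcal A}f(\omega_i)\prod_{i\in\mathcal S}h(\beta(\omega_i),\beta'(\omega_i);\xi_i),
\]
where the numbers $c_{\mathcal A}=2^{k-|\mathcal A|}(-1)^{|\mathcal A|-|\mathcal S|}$ sum to one. Its integral against $\nu_1$ is
\[
F=\frac12\sum_{\sigma=\pm1}\prod_{i\in\mathcal S}\{1+\sigma\psi_1(\eps b(\omega_i),\xi_i)+\psi_2(\eps b(\omega_i),\xi_i)\}.
\]

Under $\mu^\sigma$, the function $\beta$ is fixed. Replace the product of the $h$'s by its Taylor polynomial of degree $L$ in $(\beta'(\omega_i))_i$. Apply \eqref{match}, which sets $\beta'(\omega_i)=\beta(\omega_i)$, and then undo the expansion. By \eqref{deriv}, the total error in $L^2$ is $\lel(\eps/\delta)^{L+1}$. Up to this error, \eqref{match} and \eqref{match0} show that the integral against $\nu_1-\nu$ equals
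\[
\sum_{\mathcal A}c_{\mathcal A}\{1-\chi_{|\mathcal A|}(\omega_{\mathcal A})\}(F-1).
\]

This expression vanishes unless all arms are present, which requires $k\ge d+1$. Given $k$, the configurations on which it does not vanish have probability $\lel\delta^{dq}$. Each term of $F-1$ contains a factor $\psi_2$ or two factors $\psi_1$. Terms of the second kind need two points in arm $0$, and hence $k\ge d+2$. By \eqref{norms}, the two kinds have squared norms $\lel\eps^D/w$ and $\lel\eps^D/w^2$.

Both mixture densities are at least $1/2$, because of $\nu_*$. Their squared Hellinger distance is therefore bounded by a constant times their squared $L^2$ distance. A block has at least $k$ active points with probability $O(\bar n^k)$. The expected sum of the squared Hellinger distances over all blocks is thus
\[
\lel H^{-q}\Bigl\{\delta^{dq}\eps^D\Bigl(\frac{\bar n^{d+1}}w+\frac{\bar n^{d+2}}{w^2}\Bigr)+(\eps/\delta)^{2L+2}+\bar n^{K+1}\Bigr\}.
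\]
The first term is $O(\Xi)$. Since $H^{-q}$ is at most a power of $n$, the other two are polynomially small for large fixed $K$ and $L$. The squared Hellinger distance is subadditive over products, so the total variation distance between the two mixtures tends to zero.\qedhere
\end{step}
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm3} and \ref{thm4}]
Take $\eps=n^{-r''}$. For Theorem~\ref{thm3}, it suffices to apply Lemma~\ref{lem2} with $a=0$ and $r''\in(r,r')$. For Theorem~\ref{thm4}, it suffices to apply it with some $r''<r$. Below, $\approx$ denotes equality up to an arbitrarily small power of $n$. We use this freedom to round $H$ and $\delta$ and to obtain the margins $n^{-c}$. All exponents are continuous in $r''$, so a strict inequality at $r''=r$ persists for some $r''<r$.

\begin{step}
Let $q\le sD$ or $d=0$. Then $r=\max\{1/D,\,2/(D+q/s)\}$. With $H\approx\eps^{1/s}$, condition (i) holds for every $r''>r$. This proves Theorem~\ref{thm3} in these cases.

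Let $q\le4s$ and $a>a^*=r/\rho$, with the same $H$. At $r''=r$, the two terms in (i) have exponents $1-rD<0$ and $2(r/\rho-a)<0$. Hence Theorem~\ref{thm4} holds.

Let $4s<q\le sD$, $d\ge1$ and $a>a^*=1-rq/s$. Take the same $H$ and $\delta=1$. At $r''=r$, we have $\bar n\approx n^{a^*-a}$, $1+nH^q\approx nH^q$ and $\Xi\approx\bar n^d$. Condition (ii) gives Theorem~\ref{thm4}.
\end{step}

\begin{step}
Let $q>sD$ and $d\ge1$. Since $r>s/q$, we may assume that $r''>s/q$.

If $s\le1$, take $\delta=1$ and $H\approx\eps^{1/s}$. Then $\bar n\le nH^q$ is polynomially small, and
\[
\Xi\approx n^{1+d-ad}\eps^{D+dq/s}=n^{(r-r'')(D+dq/s)-ad}.
\]
If $1<s\le2$, take $H^q\approx n^{a-1}$ with $\bar n$ polynomially small, and $\delta\approx\eps/H^s$. Then $\delta<1$ and $1+nH^q\approx n^a$, so
\[
\Xi\approx n^{1+ds-a(ds-1)}\eps^{D+dq}=n^{(r-r'')(D+dq)-a(ds-1)}.
\]
In both cases the exponent is negative when $a=0$ and $r''>r$, and also when $a>0$ and $r''=r$. Condition (ii) gives both theorems.\qedhere
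\end{step}
\end{proof}

\end{document}
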